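\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pe}{P_{\epsilon}}

\begin{document}

\title{On the Undecidability of Degradation between Arikan Transformations of a Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of polar codes is simplified by rules which state that one synthetic channel is a degradation of another for every symmetric binary-input discrete memoryless channel (BIDMC). We show that no effective system of such rules is complete for Arikan transformations, the channels obtained from independent copies of one channel by composing the two operations of Arikan's $2\times2$ kernel in an arbitrary way. From a counter machine we compute two Arikan transformations $S$ and $T$. If the machine does not halt, then $S(W)$ is a degradation of $T(W)$ for every symmetric BIDMC $W$. If it halts, then $S(W)$ has a strictly smaller error probability than $T(W)$ for some $W$. Hence the channel-independent orders by degradation and by error probability are undecidable, and no computable function bounds the number of binary symmetric channels needed in a counterexample. The same holds for two synthetic channels of one polar code when an arbitrary pattern of punctured (useless) and shortened (noiseless) positions is part of the input. The case without such positions is not settled here.
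\end{abstract}
{\noindent\small{\bf Keywords:} BIDMC; polar code; Arikan transformation; degradation; partial order; undecidability}

\section{Introduction}

A polar code \cite{Arikan09} is built from two operations, $A_0$ and $A_1$, each of which turns two independent binary-input discrete memoryless channels (BIDMCs) into a synthetic channel. To design the code, one has to rank the channels produced by iterating these operations. Part of the ranking is the same for all symmetric underlying channels, because some synthetic channels are always degradations of others \cite{Schurch16}, \cite{Bardet16}. This partial order lowers the cost of code construction \cite{Urbanke19}, and further rules have been sought in many papers, for instance \cite{Siegel19}, \cite{WD23}. For binary erasure channels (BECs), Wang and Chin \cite{WC23} gave an algorithm that verifies infinite families of rules. Liu et al.\ \cite{Liu24} studied the partial orders of punctured and shortened polar codes.

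Jiao, Cheng, Tang and Xu \cite{JCTX25} call any composition of $A_0$ and $A_1$ an \emph{Arikan transformation}. They write symmetric channels as random switching channels (RSCs) of binary symmetric channels (BSCs), and so reduce Arikan transformations to algebra on crossover probabilities. Their calculus raises a basic question:
\begin{quote}
Given Arikan transformations $S$ and $T$ of one channel $W$, can one decide whether $S(W)$ is a degradation of $T(W)$ for all symmetric $W$?
\end{quote}
If $W$ ranges over the BECs, or over the RSCs of a bounded number of BSCs, then the answer is yes by Tarski's theorem \cite{Tarski51}.

We prove that in general the answer is no (Theorem~\ref{th:main}), and that comparison by error probability is undecidable too. The transformations we use have only three layers: a layer of $A_0$, a layer of $A_1$ joining at most five channels, and another layer of $A_0$. They occur as two synthetic channels of one polar code in which some underlying channels are replaced by noiseless or useless ones (Theorem~\ref{th:polar}). The pattern of these positions is part of the input and is unrestricted.

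The closest results known to us lie outside coding theory. Hatami and Norine \cite{HN11} proved that linear inequalities between graph homomorphism densities are undecidable, and their theorem suggested ours. Undecidability of bag containment and of linear information inequalities was announced in \cite{Bag1}, \cite{Bag2}. In those problems a variable may enter many constraints at once. In an Arikan transformation each copy of $W$ is used once, and the only unknown is a probability distribution on an interval. Our proof does not use those results. It encodes a counter machine in a quadratic form, realizes the form as a difference of two error probabilities, and then strengthens the resulting inequality to degradation. The first step borrows the familiar simulation of counter machines by piecewise linear dynamics (cf.\ \cite{Blondel01}) and the mass-shifting argument of \cite{MS65}. The last step adds many copies of a comparable pair of channels, an idea related to Blackwell dominance in large samples \cite{Mu21}.

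Section~\ref{sec2} collects the tools for comparing channels. Section~\ref{sec3} treats the quadratic forms. Section~\ref{sec4} constructs $S$ and $T$ and proves the main theorem. Section~\ref{sec5} applies it to polar codes, and Section~\ref{sec6} concludes.

\section{Symmetric BIDMCs and Arikan Transformations}\label{sec2}

We use the notation of \cite{JCTX25}. Let $\overline a=1-a$, $a\star b=\overline ab+a\overline b$ and $a\diamond b=ab/(ab+\overline a\,\overline b)$, with $a\diamond b=0$ if $a$ or $b$ lies in $\{0,1\}$. The BSC with crossover probability $\varepsilon$ is $\B(\varepsilon)$, and the BEC with erasure probability $q$ is $\mathrm E(q)$. We write $V\preccurlyeq V'$ if $V$ is a degradation of $V'$.

A \emph{channel} will mean a symmetric BIDMC with finite output alphabet. Every channel $V$ is equivalent to an RSC $\sum_iq_i\B(\varepsilon_i)$ with $\varepsilon_i\in[0,1/2]$. Its \emph{crossover} $\varepsilon_V$ is the random variable that equals $\varepsilon_i$ with probability $q_i$, and its error probability is $\Pe(V)=\E\varepsilon_V$. We abbreviate $\E[Z\mathbf 1_A]$ to $\E[Z;A]$.

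Write $V\boxtimes V'=A_0(V,V')$ and $V\circledast V'=A_1(V,V')$. By \cite[Section 3]{JCTX25}, both operations are commutative and associative, distribute over random switching, and satisfy
\begin{equation}\label{bsc}
\B(a)\boxtimes\B(b)\cong\B(a\star b),\quad
\B(a)\circledast\B(b)\cong(a\star\overline b)\B(a\diamond b)+(a\star b)\B(a\diamond\overline b).
\end{equation}
The $k$-th powers of $V$ under $\boxtimes$ and $\circledast$ are $\Delta_k(V)$ and $\nabla_k(V)$. An \emph{Arikan transformation of $W$} is a finite expression formed from independent copies of $W$, its \emph{leaves}, by these two operations. We often omit the argument $W$. The channels $\Delta_k=\Delta_k(W)$ are called \emph{blocks}.

\subsection{Degradation of Symmetric BIDMCs}

For $0<s\le1/2$ let
\[
\Phi_V(s)=\E\min\{\varepsilon_V,s\},\qquad
\Lambda_V(s)=1-\Phi_V(s)/s=\E(1-\vareps_V/s)_+,
\]
and let $\Phi_V(0)=0$. Then $\Lambda_V$ is nondecreasing, and $2s\Pe(V)\le\Phi_V(s)\le\Pe(V)$. We use the following standard facts (cf.\ \cite[Chapter 4]{Urbanke08}). We have $V\preccurlyeq V'$ if and only if $\Phi_V(s)\ge\Phi_{V'}(s)$ for all $s$. Both operations preserve degradation. Moreover,
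\[
V\boxtimes V'\preccurlyeq V\preccurlyeq V\circledast V',\qquad
\B(\Pe(V))\preccurlyeq V\preccurlyeq\mathrm E(2\Pe(V)).
\]

\begin{lemma}\label{lem:basic}
Let $\sigma$ be the crossover of $V'\circledast\B(s)$. When $\varepsilon_V<s$, put $s_V=(s-\varepsilon_V)/(1-2\varepsilon_V)$, so that $s-\varepsilon_V\le s_V\le s$. Then
\begin{gather}
\Phi_{V\circledast V'}(s)=\E\,\Phi_V(\sigma),\label{var}\\
\Lambda_{V\boxtimes V'}(s)=\E\big[(1-\varepsilon_V/s)\Lambda_{V'}(s_V);\ \varepsilon_V<s\big],\label{chk}\\
\Lambda_{V\boxtimes V'}\le\Lambda_V\Lambda_{V'},\qquad
\Phi_{V\boxtimes V'}\le\Phi_V+\Phi_{V'}.\label{sub}
\end{gather}
\end{lemma}
\begin{proof}
From (\ref{bsc}) we get $\Pe(\B(a)\circledast\B(b))=\min\{a,b\}$ for $a,b\le1/2$. Hence $\Phi_V(s)=\Pe(V\circledast\B(s))$, and (\ref{var}) follows by associativity. The identity $1-(\varepsilon_V\star y)/s=(1-\varepsilon_V/s)(1-y/s_V)$ gives (\ref{chk}). Finally, (\ref{sub}) follows from $s_V\le s$ and $a\star b\le a+b$.
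\end{proof}

The next lemma shows how copies of a comparable pair can repair a failure of degradation.

\begin{lemma}\label{lem:absorb}
Let $L,R,M,M'$ be channels and $N$ a positive integer. Suppose that, for all $s$ and for both $V=L$ and $V=R$,
\begin{equation}\label{hyp}
\Lambda_{L\boxtimes M}(s)-\Lambda_{R\boxtimes M}(s)\le
N\big(\Lambda_{V\boxtimes M'}(s)-\Lambda_{V\boxtimes M}(s)\big).
\end{equation}
Then $L\boxtimes\Delta_N(M)\preccurlyeq R\boxtimes\Delta_N(M')$.
\end{lemma}
\begin{proof}
Fix $s$. Let $l_j$ and $r_j$ be the values of $\Lambda(s)$ for $V\boxtimes\Delta_j(M')\boxtimes\Delta_{N-j}(M)$ with $V=L$ and $V=R$, respectively. By (\ref{chk}), inequality (\ref{hyp}) remains true when a common $\boxtimes$-factor is attached to all its channels. Thus, for $0\le j<N$, both $l_{j+1}-l_j$ and $r_{j+1}-r_j$ are at least $(l_j-r_j)/N$. If $i<N$ minimizes $l_i-r_i$, then
\[
r_N-l_0=\sum_{j<i}(l_{j+1}-l_j)+\sum_{i\le j<N}(r_{j+1}-r_j)-(l_i-r_i)\ge0.\qedhere
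\]
\end{proof}

\subsection{Arikan Transformations with Four Blocks}

For the underlying channel $W$ we always write $p=\Pe(W)$. If $p>0$, let $X=\varepsilon_W/p$, so that $\E X=1$. Put
\[
F(n_1,n_2,n_3,n_4)=\Delta_{n_1}\circledast\Delta_{n_2}\circledast\Delta_{n_3}\circledast\Delta_{n_4},\qquad
\mu_s(u,v)=\min\{u,v,s(u+v)\}.
\]
For such a transformation $F$, let $\Sigma_i$ be the sum of the $n_i$ independent copies of $X$ belonging to its $i$-th block, and define
\begin{equation}\label{Theta}
\Theta_F(s)=\E\big[\mu_s(\Sigma_1\Sigma_2,\Sigma_3\Sigma_4)+\mu_s(\Sigma_1\Sigma_3,\Sigma_2\Sigma_4)+\mu_s(\Sigma_1\Sigma_4,\Sigma_2\Sigma_3)\big].
\end{equation}

\begin{lemma}\label{lem:four}
We have $\Phi_F(s)=p^2\Theta_F(s)+O(p^3)$, where the implied constant depends only on $n_1,\ldots,n_4$.
\end{lemma}
\begin{proof}
Let $y_i\le p\Sigma_i$ be the crossover of the $i$-th block. For $A\subset\{1,2,3,4\}$ put $w_A=\prod_{i\in A}y_i\prod_{i\notin A}\overline{y_i}$. Given the leaves, each unordered pair $\{A,A^c\}$ yields a BSC of weight $w_A+w_{A^c}$, whose contribution to $\Phi_F(s)$ is $\mu_s(w_A,w_{A^c})$. If $|A|\ge3$, then $\E w_A=O(p^3)$. If $A=\{i,j\}$, then $p^2\Sigma_i\Sigma_j-w_A$ is nonnegative and has mean $O(p^3)$. The lemma follows since $\mu_s$ is $1$-Lipschitz in each argument.
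\end{proof}

\section{Copositive Sequences}\label{sec3}

Let $a=(a_n)_{n\in\mathbb Z}$ be a finitely supported integer sequence with $a_{-n}=a_n$ and $a_0>0$. We call $a$ \emph{copositive} if $\sum_{i,j}a_{i-j}y_iy_j\ge0$ for every finitely supported sequence $(y_i)_{i\in\mathbb Z}$ of nonnegative reals.

\subsection{Copositivity and Counter Machines}

A two-counter machine has finitely many states, including an initial and a final one. A non-final state has either one outgoing transition, which increments a counter, or two. In the latter case one is taken if a specified counter is zero (a \emph{zero test}), and the other decrements that counter if it is positive. The counters start at zero. It is undecidable whether such a machine halts, i.e., reaches the final state \cite{Minsky67}. We may assume that it empties its counters before halting.

\begin{theorem}\label{th:cop}
From a two-counter machine one can compute a sequence $a$ that is copositive if and only if the machine does not halt.
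\end{theorem}
\begin{proof}
\emph{Step 1: a form with several variables at each time.}
Add a transition $\tau_0$ that leaves no state, enters the initial state, and is a zero test of both counters. Let $d_i(\tau)$ be the change of counter $i$ under the transition $\tau$. For each time $t\in\mathbb Z$, introduce nonnegative variables $u_{\tau,t}$ and $z_{1,t},z_{2,t}$. Let $r_t$ be the vector with entries
\[
\sum_{\tau\text{ leaves }v}u_{\tau,t}-2\sum_{\tau\text{ enters }v}u_{\tau,t-1},\qquad
z_{i,t}-2z_{i,t-1}-2\sum_\tau d_i(\tau)u_{\tau,t-1},
\]
where $v$ runs over the non-final states and $i=1,2$. Say that $u_{\tau,t}$ \emph{conflicts} with $u_{\tau',t}$ if $\tau'\ne\tau$, and with $z_{i,t}$ if $\tau$ is a zero test of counter $i$. An assignment is \emph{admissible} if it has finite support and no two conflicting variables are both positive. We claim that
\[
\mathcal Q=900\sum_t\|r_t\|_2^2-\sum_tu_{\tau_0,t}^2
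\]
is negative at some admissible assignment if and only if the machine halts.

Let $\tau_0,\tau_1,\ldots$ be the run of the machine, and let $c_{i,t}\le t$ be the value of counter $i$ before $\tau_t$. If the run is finite, put $u_{\tau_t,t}=2^t$ and $z_{i,t}=2^tc_{i,t}$ along the run, and set all other variables to zero. Then every $r_t$ vanishes and $\mathcal Q=-1$.

If the run is infinite, we show that every admissible assignment satisfies
\begin{equation}\label{start}
u_{\tau_0,t}\le10\sum_{k\ge1}(k+1)2^{-k}\|r_{t+k}\|_2 .
\end{equation}
Since $\sum_{k\ge1}(k+1)2^{-k}=3$, Young's inequality then gives $\mathcal Q\ge0$. Suppose that (\ref{start}) fails, say for $t=0$ and $u_{\tau_0,0}=1$. Divide the variables at time $k$ by $2^k$, and let $e_k$ be the norm of $2^{-k}r_k$. Then $\sum_{k\ge1}(k+1)e_k<0.1$. We prove by induction that $u_k:=u_{\tau_k,k}$ satisfies
\begin{equation}\label{ind}
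|u_k-1|\le\sum_{j=1}^ke_j,\qquad |z_{i,k}-c_{i,k}u_k|\le\sum_{j=1}^k(j+1)e_j .
\end{equation}
This holds for $k=0$. Assume it for $k$, and let $\tau_k$ enter the state $v$. By the entry of $r_{k+1}$ at $v$ and by admissibility, exactly one transition $\tau$ has a positive variable $u$ at time $k+1$. It leaves $v$, and $|u-u_k|\le e_{k+1}$. The counter entries of $r_{k+1}$ now give (\ref{ind}) for $k+1$ with $u$ in place of $u_{k+1}$. In particular $u>0.9$. If $\tau$ is a zero test of counter $i$, then $z_{i,k+1}=0$, which forces $c_{i,k+1}=0$. If $\tau$ decrements counter $i$, then
\[
0\le z_{i,k+2}\le z_{i,k+1}-u+e_{k+2}\le(c_{i,k+1}-1)u+0.1,
\]
which forces $c_{i,k+1}\ge1$. So $\tau=\tau_{k+1}$ in all cases. Thus (\ref{ind}) holds for all $k$, which contradicts finite support and proves the claim.

The matrix of $\mathcal Q$ is integral and invariant under time shifts, and it couples only variables whose times differ by at most one. Choose a positive integer $b$ with $b^2$ larger than all diagonal entries. For each variable $v$, with diagonal entry $b_v$, add to $\mathcal Q$ a total of $b^2-b_v$ terms $(v-bv')^2$, each with a new variable $v'$ at the same time as $v$. All the above properties are kept, and every diagonal entry becomes $b^2$.

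\emph{Step 2: a single sequence.}
The \emph{type} of a variable consists of its name and its time modulo $3$. Number the types $1,\ldots,h$, let $\Pi=10^{h+2}$, and place the variable of type $i$ and time $t$ at the integer $\lfloor t/3\rfloor\Pi+10^i$. A nonzero difference of two positions determines the corresponding matrix entry, and determines whether the two variables conflict.

Call $n\ne0$ \emph{forbidden} if it is the difference of two conflicting positions, or if $|n|\le6\Pi$ and $n$ is not a difference of positions. Let $a_n=b^2$ if $n$ is zero or forbidden. For the other differences of positions let $a_n$ be the matrix entry, and let $a_n=0$ for all remaining $n$. If the machine halts, then Step~1 shows that $a$ is not copositive.

Conversely, let $y\ge0$ violate copositivity and have a support $\Omega$ of minimum size. No two points of $\Omega$ have a forbidden difference. Otherwise the form would be affine under the transfer of mass between them, and one of them could be emptied. Join $i,j\in\Omega$ by an edge if $a_{i-j}<0$. By minimality this graph is connected. Its edges have length at most $2\Pi$.

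Call a set of residues modulo $\Pi$ a \emph{frame} if it is a translate of $\{10^i\}_{1\le i\le h}$ or of $\{-10^i\}_{1\le i\le h}$. Two distinct nonzero residues $10^i-10^j$ and $10^{i'}-10^{j'}$ differ by a residue of the same form only if $i=i'$ or $j=j'$. It follows that a set of residues whose differences all have this form lies in a frame, and that three distinct residues lie in at most one frame. Hence the vertices of any connected subgraph with at most three edges lie in a frame.

Two adjacent edges have three distinct residues, because no variable is coupled to another variable of its own type, or to two variables of one type. So two adjacent edges determine a frame, and two such pairs with a common edge determine the same frame. By connectedness, $\Omega$ lies in one frame. After a translation and possibly a reflection, $y$ is therefore an admissible assignment with $\mathcal Q<0$, and the machine halts.
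\end{proof}

\subsection{A Piecewise Linear Kernel}

We next pass to functions on $[0,\infty)^2$ of the form
\begin{equation}\label{K}
K(x,x')=c+c'(x+x')+\sum_{j=1}^{r}c_j\min\{u_j,v_j\},
\end{equation}
where the coefficients are rational and each $(u_j,v_j)$ is one of $(x,\lambda x')$, $(x+x',\lambda)$, $(x,\lambda)$, $(x',\lambda)$ for some rational $\lambda>0$. Given $\rho>0$, write $u\approx v$ if $|u-v|\le\rho\min\{u,v\}$, and let
\[
K_\rho=K-\rho\sum_{j:\,c_j>0}c_j\min\{u_j,v_j\}\mathbf 1\{u_j\approx v_j\}.
\]
Thus $K_\rho$ is obtained by lowering $K$ near its concave corners. Below, $X'$ denotes an independent copy of $X$.

\begin{lemma}\label{lem:kernel}
From $a$ one can compute a function $K$ of the form (\ref{K}) and a rational $\rho\in(0,1/100]$ with the following properties.

\noindent 1. If $a$ is copositive, then $\E K_\rho(X,X')\ge0$ for every $X\ge0$ with finitely many values.

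\noindent 2. Otherwise there is $\gamma>0$ such that, for all small $\delta>0$, some $X$ with mean $1$ and finitely many values satisfies $\E K(X,X')=-\gamma\delta^2$. This $X$ equals a number $x_\delta=1+O(\delta)$, except that with probability $O(\delta)$ it takes values in $(0,1)$, which we call \emph{rare}. The relation $u_j\approx v_j$ can occur at $(X,X')$ only if both $X$ and $X'$ are rare.
\end{lemma}
\begin{proof}
Take $d\ge1$ with $a_n=0$ for $|n|>d$. Let
\[
k_0(x,x')=\sqrt{xx'}\sum_na_n\big(1-2|\log_4(x/x')-n|\big)_+ ,
\]
with $k_0=0$ if $xx'=0$. The function $k_0(\cdot,1)$ is Lipschitz.

Define a symmetric function $k$, homogeneous of degree one, by giving $k(x,1)$ for $x\ge1$. It equals $a_0(x+1)/2$ on $[1,2]$, equals $2^na_n$ at $x=4^n$, and vanishes for $x\ge4^{d+1}$. On each of the intervals $[2,4],[4,16],\ldots,[4^d,4^{d+1}]$, it is the linear interpolation of the end values plus $h_1$ times the distance to the nearer end. For a large integer $h_1$ we have $k\ge k_0$. Moreover, the only concave corners of $k(\cdot,1)$ are then the midpoints of these intervals and their reciprocals, and $k>k_0$ there.

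Let $g(y)$ be $0$ for $y\le5/4$, be $-a_0y/2$ for $y\ge3/2$, and be linear in between. Let $\zeta=4^{-d-2}$, and let $f(x)$ be an integer $h_2$ times the distance from $x$ to $[0,\zeta]\cup[0.95,1.05]$. Then
\[
K(x,x')=k(x,x')+g(x+x')+f(x)+f(x')
\]
has the form (\ref{K}), with one term for each corner, and $c_j>0$ exactly at the concave corners. Let $k_\rho,g_\rho,f_\rho$ be the corresponding parts of $K_\rho$. For small $\rho$, independent of $h_2$, we have
\[
k_\rho\ge k_0,\qquad g_\rho(y)\ge-a_0y,\qquad f_\rho\ge f/2,
\]
and also $k_\rho=k$ if $x/x'\in[1/2,2]$ and $g_\rho=g$ outside $[1.2,1.3]$. We claim that, for large $h_2$,
\begin{equation}\label{point}
K_\rho(x,x')\ge k_0(x,x')\mathbf 1\{x,x'\le2\zeta\}.
\end{equation}
Let $I_0=[0,2\zeta]$ and $I_1=[0.9,1.1]$. On $I_0\times I_0$ we have $g_\rho=0$. On $I_0\times I_1$ and $I_1\times I_0$ we have $k_0=g_\rho=0$. On $I_1\times I_1$ we have $k_\rho+g_\rho=0$. Elsewhere $f(x)+f(x')$ is at least a fixed multiple of $h_2(x+x')$, which dominates the other terms. This proves (\ref{point}).

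For $w\in[0,1]$ let $y_i(w)=\E[\sqrt X;\ X\le2\zeta,\ 4^{w+i}\le X<2\cdot4^{w+i}]$. Since $(1-2|t-t'|)_+$ is twice the length of the set of real $w$ with $t,t'\in[w,w+1/2)$, the mean of the right side of (\ref{point}) at $(X,X')$ is
\[
2\int_0^1\sum_{i,j}a_{i-j}y_i(w)y_j(w)\,dw .
\]
This proves part 1.

For part 2, let $y\ge0$ satisfy $\sum a_{i-j}y_iy_j=-\gamma<0$. Translate it so that $4^i\le\zeta/2$ on its support. Let $X=4^i$ with probability $\delta2^{-i}y_i$, and put the remaining mass at the point $x_\delta$ that makes $\E X=1$. Then $K(4^i,4^j)=2^{i+j}a_{i-j}$ for rare values. If $X$ or $X'$ equals $x_\delta$, then $K(X,X')=0$ and no relation $u_j\approx v_j$ holds.
\end{proof}

\section{Degradation between Arikan Transformations}\label{sec4}

In this section the positive constants $c$, and those implied by $O(\cdot)$, do not depend on $W$ or $s$. They can be computed from the parameters already fixed, by following the proofs. An \emph{absolute} constant depends on no parameter. The only exception is that estimates in $\delta$ may also depend on the sequence $y$ chosen in Lemma~\ref{lem:kernel}. These estimates are not used in constructing $S$ and $T$.

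\subsection{A Pair of Comparable Transformations}

Let $m$ be a large integer and $G=\Delta_m$. For $j=1,2$ define
\begin{gather*}
M_j=\nabla_3(\Delta_{jm}),\qquad M_j'=M_j\circledast\Delta_{j(m+3)},\\
M=M_1\boxtimes M_2,\qquad M'=M_1'\boxtimes M_2',\qquad Y=\nabla_5(G).
\end{gather*}
Then $M_j\preccurlyeq M_j'$ and $M\preccurlyeq M'$. Majority decoding gives
\begin{equation}\label{maj}
\Pe(M_j)\le3j^2m^2p^2,\qquad\Pe(Y)=O(p^3).
\end{equation}
The fourth block of $M_j'$ is slightly worse than the other three, so it is almost useless for decoding when $W$ is close to a BSC. We show that it nevertheless lowers $\Phi(s)$ by a constant factor in the other situations that matter. Let $\xi$ be the average of $m$ independent copies of $X$, and put
\[
\theta=\E\big[1+\xi;\ |\xi-1|>20/m\big].
\]

\begin{lemma}\label{lem:gain}
There is an absolute constant $C_0\ge100$ with the following property. Let $m\ge10C_0$, $s_0=1/2-C_0/m$ and $0<\kappa<1$. There are constants $c,p_0>0$ such that every $W$ with $0<p\le p_0$ satisfies (A) or (B).

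\noindent (A) $\Phi_{M_1}(s)-\Phi_{M_1'}(s)\ge c\,\Phi_{M_1}(s)$ whenever $\Lambda_{M_1}(s)\ge\kappa$.

\noindent (B) $\Phi_{M}(s)-\Phi_{M'}(s)\ge c\,\Phi_{M_1}(s)$ whenever $s\le s_0$ and $\Lambda_{M}(s)\ge\kappa$. Moreover, for $s\ge1/4$,
\begin{equation}\label{near}
\Phi_{M_1}(s)-\Phi_{M_1'}(s)\ge cp^2\theta,\qquad\Phi_Y(s)\ge cp^3 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x$ and $x'$ be independent crossovers of $G$ and $G'=\Delta_{m+3}$. Let $Q(v)=\min\{y:\Pr(x\le y)\ge v\}$, and put
\[
\eta=\min\{\kappa/7,1/m\},\qquad q=Q(\eta),\qquad q'=(1+3/m)q .
\]
Then $\Pr(x\ge q)\ge1-\eta$, so $(1-\eta)q\le\E x\le mp$.

If $x\le q$, then some leaf of $G$ has a crossover $y$ with $y^{\star m}\le q$. A given leaf therefore has this property with probability at least $\eta/m$. Since $y^{\star k}=(1-(1-2y)^k)/2$ is concave in $k$, we obtain
\begin{equation}\label{quant}
\Pr(x'\le q')\ge(\eta/m)^{m+3}.
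\end{equation}
With probability at least $1-6\eta$, all three blocks of $M_1$ have crossover at least $Q(2\eta)$. Hence
\begin{equation}\label{level}
\Lambda_{M_1}(s)\ge\kappa\quad\text{implies}\quad s>Q(2\eta)^{\diamond3}\ge q^3 .
\end{equation}
Let $\sigma$ be the crossover of $G\circledast G\circledast\B(s)$. By (\ref{var}),
\begin{equation}\label{ctx}
\Phi_{M_1}(s)-\Phi_{M_1'}(s)=\E\big[\Phi_G(\sigma)-\Phi_{G\circledast G'}(\sigma)\big],
\end{equation}
and the quantity in brackets is nonnegative.

\emph{Case 1: $\E x>(1+6/m)q$.} We prove (A). For $u\in[q,1/2]$ we have $\Phi_G(u)\ge2u\E x$ and $\Phi_G(u)\ge(1-\eta)q$. For small $p_0$, majority decoding of $G$, $\B(q')$ and $\B(u)$ gives
\begin{align*}
\Phi_{G\circledast\B(q')}(u)&\le u\E x+uq'+q'\E x\\
&\le\Big(\frac12+\frac{m+3}{2(m+6)}+2mp\Big)\Phi_G(u)\le\Big(1-\frac1m\Big)\Phi_G(u).
\end{align*}
By (\ref{quant}), the difference (\ref{ctx}) is thus at least $cJ$, where $J=\E[\Phi_G(\sigma);\ \sigma\ge q]$. It remains to show that $\Phi_{M_1}(s)\le27\eta^{-3}J$ when $\Lambda_{M_1}(s)\ge\kappa$.

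For $x_1,x_2,x_3\in[0,1/2]$, let $e(x_1,x_2,x_3)$ be the error probability of $\B(x_1)\circledast\B(x_2)\circledast\B(x_3)\circledast\B(s)$. Let $\sigma_i$ be the crossover of this channel with $\B(x_i)$ removed, and put
\[
e_i(x_1,x_2,x_3)=\E[\min\{x_i,\sigma_i\};\ \sigma_i\ge q].
\]
At three independent copies of $x$, the mean of $e$ is $\Phi_{M_1}(s)$ and the mean of $e_i$ is $J$. Since $e=\E\min\{x_i,\sigma_i\}$, replacing $x_i\ge q$ by another value $\ge q$ lowers $e$ by at most $e_i$.

Let $x^+$ and $x^*$ be distributed as $Q(v)$ with $v$ uniform on $[\eta,1]$ and on $[\eta,2\eta]$, respectively. Both are at least $q$, and their laws are at most $\eta^{-1}$ times the law of $x$. Using monotonicity of $e$, and then replacing one independent coordinate at a time, we get
\begin{equation}\label{hyb}
\Phi_{M_1}(s)\le\E e(x_1^+,x_2^+,x_3^+)\le\E e(x_1^*,x_2^*,x_3^*)+3\eta^{-3}J .
\end{equation}
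We claim that $e\le8(e_1+e_2+e_3)$ at every value $(x_1,x_2,x_3)$ of the starred triple. We may assume that all $x_i$ are positive. Put $l_i=\ln(\overline{x_i}/x_i)$ and $l_0=\ln(\overline s/s)$, so that $l_1+l_2+l_3>l_0$ by (\ref{level}). Let $\tau_0,\ldots,\tau_3$ be independent signs, equal to $-1$ with probabilities $s,x_1,x_2,x_3$. Then $e\le\Pr(\sum_i\tau_il_i\le0)$.

Starting from an outcome in this event, change negative signs among $\tau_1,\tau_2,\tau_3$ to $+1$ one at a time, as long as the sum stays nonpositive. We end at an outcome that is at least as probable, and in which, for some $i\ge1$, we have $\tau_i=-1$ and $|\sum_{j\ne i}\tau_jl_j|\le l_i$. For a given $i$ this event has probability $x_i\Pr(\sigma_i\ge x_i)\le e_i$. Each outcome is reached from at most $8$ starting outcomes, so the claim follows. Together with (\ref{hyb}), it gives $\Phi_{M_1}(s)\le27\eta^{-3}J$.

\emph{Case 2: $\E x\le(1+6/m)q$.} We prove (B). Since $\E x\ge mp(1-mp)$, for small $p_0$ we have
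\begin{equation}\label{qq}
(m-7)p\le q\le q'\le(m+5)p,\qquad\sqrt q\le1/m .
\end{equation}
Until (\ref{ratio}), all implied constants are absolute. By (\ref{bsc}), the values of $\Phi(s)$ for $\nabla_3(\B(y))$ and $\nabla_4(\B(y))$ are, up to factors $1+O(y)$,
\begin{align*}
f_3(y)&=3y\min\{y,s\}+\min\{y^3,s\},\\
f_4(y)&=6y^2s+4y\min\{y^2,s\}+\min\{y^4,s\}.
\end{align*}
From $\Pr(x\ge q)\ge1-1/m$, from $\nabla_4(\B(j(m+3)p))\preccurlyeq M_j'$ and from (\ref{qq}), we get
\[
\Phi_{M_j}(s)\ge(1-O(1/m))f_3(jq),\qquad\Phi_{M_j'}(s)\le(1+O(1/m))f_4(jq).
\]
Assume $\Lambda_M(s)\ge\kappa$, so that $s>q^3$ by (\ref{level}). If $s\le q^{5/2}$, then $\Phi_{M'}(s)=O(q^{7/2})$, while $\Phi_M(s)\ge q^3/2$. If $s\ge q^{5/2}$, then $\Phi_{M_1}(s)/s=O(\sqrt q)$ because $\B(mp)\preccurlyeq G$, and (\ref{sub}) gives
\[
\frac{\Phi_{M'}(s)}{\Phi_M(s)}\le(1+O(1/m))\frac{f_4(q)+f_4(2q)}{f_3(q)+f_3(2q)} .
\]
For $s\ge q$ the last fraction is at most $2s+O(q)$. For $s=wq^2\le q$ it is at most
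\[
\frac{4\min\{1,w\}+8\min\{4,w\}}{9(w+1)}+O(q)\le\frac45+O(q).
\]
So in all cases
\begin{equation}\label{ratio}
\Phi_{M'}(s)\le(1+O(1/m))\max\{4/5,2s\}\,\Phi_M(s).
\end{equation}
For a large absolute $C_0$ and $s\le s_0$, this is at most $(1-1/m)\Phi_M(s)$. As $\Phi_M\ge\Phi_{M_1}$, the first assertion of (B) follows.

Now let $s\ge1/4$. We have $\E(x/q-1)_+\le7/m$, so with probability at least $1/2$ two copies of $G$ both have crossover in $[q,3q/2]$. Their outputs then disagree with probability at least $q$, which leaves a likelihood ratio between $1/2$ and $2$. Hence $\Pr(\sigma\ge1/7)\ge q/2$. Since $\Phi_{\B(x)\circledast\B(x')}(u)\le\min\{x,x',u\}$, the difference (\ref{ctx}) is at least
\[
\frac q2\,\E\big(\min\{x,1/7\}-x'\big)_+ .
\]
We bound this mean from below in two ways.

First suppose that the values of $X$ at the first $m$ leaves of $G'$ have average less than $1-20/m$. Independently, with probability at least $1/16$, the other three values are at most $2$ and $x\ge q$. Then $x'\le(m-14)p$. By (\ref{qq}), the mean is at least $cp\Pr(\xi<1-20/m)$.

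Next suppose that the average $\xi$ at the leaves of $G$ exceeds $1+20/m$. Then $z=mp\xi$ lies in $[(m+20)p,m/2]$, and $x\ge(1-e^{-2z})/2$. The concave function $\min\{(1-e^{-2z})/2,1/7\}-q'$ is at least $cz$ at both ends of this interval, and hence throughout it. By (\ref{quant}), the mean is at least $cp\,\E[\xi;\ \xi>1+20/m]$.

These two bounds give the first inequality in (\ref{near}). The second follows from $\Phi_Y(s)\ge\Pe(Y)/2\ge(1-5\eta)\Pe(\nabla_5(\B(q)))/2$.
\end{proof}

\subsection{Construction of the Two Transformations}

Fix a sequence $a$, and let $K$ and $\rho$ be given by Lemma~\ref{lem:kernel}. Fix $m\ge10C_0$ such that $m\rho$ exceeds a sufficiently large absolute constant. Let $U_n=F(nm,nm,nm,2nm)$.

\begin{lemma}\label{lem:real}
One can compute transformations $F_0,\ldots,F_r$ with four blocks, integers $b_0,\ldots,b_r$ and a positive integer $D$ such that, for $s\in[s_0,1/2]$ and each fixed $n\ge1$,
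\begin{gather}
\sum_jb_j\Theta_{F_j}(s)\ge D\,\E K_\rho(X,X')-O(\theta),\label{real1}\\
0\le3n^2m^2-\Theta_{U_n}(s)\le O(\theta).\label{real2}
\end{gather}
For the variable $X$ in part 2 of Lemma~\ref{lem:kernel}, we have $\theta=O(\delta^3)$ and
\begin{equation}\label{real3}
\sum_jb_j\Theta_{F_j}(1/2)=-D\gamma\delta^2+O(\delta^3).
\end{equation}
\end{lemma}
\begin{proof}
Put $F_0=U_1$ and $\Theta_0=3m^2$. To the $j$-th term of (\ref{K}) we attach $F_j$ and two integers $w_j,w_j'$ as follows.
\begin{enumerate}
\item If $(u_j,v_j)=(x,\lambda x')$, write $\lambda=\beta/\alpha$ with integers $\alpha,\beta\ge3$. Let $F_j=F(1,1,\alpha m,\beta m)$, $w_j=2\alpha m$ and $w_j'=1$.
\item If $u_j$ is a sum of $i\in\{1,2\}$ variables and $v_j=\lambda$, write $\lambda=\beta^2/\alpha$ with positive integers $\alpha,\beta$. Let $F_j=F(i,\alpha m^2,\beta m,\beta m)$, $w_j=\alpha m^2$ and $w_j'=2i\beta m$.
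\end{enumerate}
Evaluate $u_j,v_j$ at $(X,X')$, and let $\Theta_j=w_j\E\min\{u_j,v_j\}+w_j'$. Since $\E X=1$, we can choose $D$ and the $b_j$, independently of $X$, so that $b_jw_j=Dc_j$ for $j\ge1$ and $\sum_jb_j\Theta_j=D\,\E K(X,X')$. Then (\ref{real1}) will follow from (\ref{real2}) and
\begin{equation}\label{err}
0\le\Theta_j-\Theta_{F_j}(s)\le\rho w_j\E[\min\{u_j,v_j\};\ u_j\approx v_j]+O(\theta),\qquad j\ge1 .
\end{equation}

Condition on the leaves in blocks of size $1$ or $2$, and split the other blocks into groups of $m$ leaves. Each term of (\ref{Theta}) becomes $\mu_s(u\chi,v\chi')$, where $u,v$ are fixed and $\chi,\chi'$ are products of at most two block averages. In particular $\E\chi=\E\chi'=1$. Say $u\le v$, so that $0\le\mu_s(u\chi,v\chi')\le u\chi$.

If every group average is within $20/m$ of $1$, then the choice of $m$ ensures that $\mu_s(u\chi,v\chi')\ge(1-\rho)u\chi$, and that $\mu_s(u\chi,v\chi')=u\chi$ unless $u\approx v$. By a union bound over the groups, the complementary event contributes $O(\theta)$ to $\E\chi$. Hence
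\begin{equation}\label{pair}
0\le\min\{u,v\}-\E\mu_s(u\chi,v\chi')\le\min\{u,v\}\big(\rho\mathbf 1\{u\approx v\}+O(\theta)\big).
\end{equation}

For $U_n$ all three pairs $(u,v)$ equal $(n^2m^2,2n^2m^2)$, which proves (\ref{real2}). For the two kinds of $F_j$ the pairs are, respectively,
\begin{gather*}
(\alpha mX,\beta mX'),\quad(\alpha mX',\beta mX),\quad(XX',\alpha\beta m^2);\\
(\alpha m^2u_j,\beta^2m^2),\quad\text{and twice }(\beta mu_j,\alpha\beta m^3).
\end{gather*}
In the last pair of each line, the first entry is at most half the second unless a conditioned leaf has $X>2m$. Since $\E[X;\ X>2m]\le m\theta$, these pairs contribute between $w_j'-O(\theta)$ and $w_j'$. Applying (\ref{pair}) to the remaining pairs gives (\ref{err}).

Finally, let $X$ be as in part 2 of Lemma~\ref{lem:kernel}, and let $s=1/2$. A group with at most two rare leaves has average within $20/m$ of $1$, so $\theta=O(\delta^3)$. The event $u_j\approx v_j$ has probability $O(\delta^2)$. On this event, the difference in (\ref{pair}) is $O(\E|\chi-1|+\E|\chi'-1|)=O(\delta)$. Thus $\Theta_j-\Theta_{F_j}(1/2)=O(\delta^3)$, which proves (\ref{real3}).
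\end{proof}

Let $L_0$ be the $\boxtimes$-product of $b_j$ copies of $F_j$ over all $j$ with $b_j>0$. Let $R_0$ be the $\boxtimes$-product of $-b_j$ copies of $F_j$ over all $j$ with $b_j<0$. Empty products are omitted. For integers $n,N_1,N_2,N_3$, to be chosen in this order, define
\begin{gather}
L=L_0\boxtimes\Delta_{n^2}(M_1)\boxtimes\Delta_{2N_1+N_2}(Y),\qquad R=R_0\boxtimes U_n,\nonumber\\
S=L\boxtimes\Delta_{N_3}(M),\qquad T=R\boxtimes\Delta_{N_3}(M').\label{ST}
\end{gather}
The factors $\Delta_{n^2}(M_1)$ and $U_n$ have almost the same error probability for the channels of interest, but the first has many more leaves. The next lemma exploits this.

\begin{lemma}\label{lem:tail}
One can compute $n$, $N_1$ and $\kappa\in(0,1)$ such that, for all $N_2\ge0$, all $W$ and all $s$,
\[
\Lambda_{L\boxtimes M}(s)>\Lambda_{R\boxtimes M}(s)\quad\text{implies}\quad\Lambda_{R\boxtimes M}(s)>2\kappa .
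\]
\end{lemma}
\begin{proof}
Let $R'=R\boxtimes M$. Its number $\ell$ of leaves is an affine function of $n$, so we can fix an even $n$ with $n^2/2\ge\ell+10$. Let $H=\Delta_{n^2/2}(M_1)\boxtimes\Delta_{N_1}(Y)$.

For a transformation $V$, let $\omega_V$ be the function of the leaf crossovers obtained by replacing $\boxtimes$ with $\star$ and $\circledast$ with $\diamond$. It is nondecreasing in each argument. By (\ref{bsc}), we always have $\varepsilon_V\ge\omega_V$. Given the leaves, equality holds for $V=R'$ with probability at least $2^{-\ell}$, since $a\star\overline b\ge1/2$ for $a,b\le1/2$. Write $\omega_V(y)$ when all arguments equal $y$. We choose $N_1>2\ell$ so that
\begin{equation}\label{top}
\omega_{M_1}(y)^{\star10}\star\omega_Y(y)^{\star(N_1-\ell)}\ge\omega_{R'}(y),\qquad0\le y\le1/2 .
\end{equation}
To see that this is possible, note that $\omega_{M_1}(y)=m^3y^3+O(y^4)$ and $\omega_{R'}(y)=9m^3y^3+O(y^4)$. So (\ref{top}) holds on an interval $[0,y_0]$ independent of $N_1$. For $y\ge y_0$ we have
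\[
1-2\omega_{R'}(y)\ge(1-2y)^\ell,\qquad1-2\omega_Y(y)\le\min\{1-c,\,5(1-2y)\},
\]
so it suffices that $5^\ell(1-c)^{N_1-2\ell}\le1$.

Let $H$ have $\ell'$ leaves, and let $y$ be the $\ell$-th smallest of their crossovers. Fewer than $\ell$ of the factors $M_1$ and $Y$ contain a leaf with crossover below $y$. Thus $\varepsilon_H\ge\omega_{R'}(y)$ by (\ref{top}). Since $y$ is the maximum over some set of $\ell$ leaves, for independent copies $y_1,\ldots,y_\ell$ of $\varepsilon_W$ we have
\[
\Lambda_H(s)\le\binom{\ell'}{\ell}\E\big(1-\omega_{R'}(\max_iy_i)/s\big)_+\le C\Lambda_{R'}(s),\qquad C=2^\ell\binom{\ell'}{\ell}.
\]
By (\ref{sub}), $\Lambda_{L\boxtimes M}\le\Lambda_H^2\le C^2\Lambda_{R'}^2$. The lemma follows with $2\kappa=C^{-2}$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{th:main}
From a two-counter machine one can compute Arikan transformations $S$ and $T$ of one channel with the following properties.

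\noindent 1. If the machine does not halt, then $S(W)\preccurlyeq T(W)$ for every symmetric BIDMC $W$.

\noindent 2. If the machine halts, then $\Pe(S(W))<\Pe(T(W))$ for some symmetric BIDMC $W$ with finite output alphabet.

\noindent Each of $S$ and $T$ is a $\boxtimes$-product of $\circledast$-products of at most five blocks.
\end{theorem}
\begin{proof}
Take $a$ from Theorem~\ref{th:cop} and define $S,T$ by (\ref{ST}), with $n,N_1,\kappa$ from Lemma~\ref{lem:tail}.

Each factor $F_j$, $U_n$ or $M_j$ of $R\boxtimes M$ has some $\nabla_3(\Delta_{km})$ as a degradation. Applying (\ref{var}) and (\ref{sub}) to each of the three blocks gives $\Phi_{\nabla_3(\Delta_{km})}\le k^3\Phi_{M_1}$. Therefore
\begin{equation}\label{loss}
\Phi_{R\boxtimes M}(s)=O(\Phi_{M_1}(s))=O(p^2).
\end{equation}
Take $c,p_0$ from Lemma~\ref{lem:gain}, and decrease $p_0$ so that $\Lambda_{R\boxtimes M}(s)\ge7/8$ for $p\le p_0$ and $s\ge s_0$. Choose $N_2$ so that $(1-(2p_0)^5)^{N_2}\le2\kappa$, and so that it meets one further lower bound, stated after (\ref{log}).

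\emph{Part 1.} Suppose that $a$ is copositive. It suffices to treat finite output alphabets, since $\Phi_S(s)$ and $\Phi_T(s)$ are means of continuous functions of the leaf crossovers. We may also assume $p>0$. For $V\in\{L,R\}$ put
\[
d=\Lambda_{L\boxtimes M}(s)-\Lambda_{R\boxtimes M}(s),\qquad
g=\Lambda_{V\boxtimes M'}(s)-\Lambda_{V\boxtimes M}(s)\ge0 .
\]
We show that $d\le N_3g$ for a computable integer $N_3$. Lemma~\ref{lem:absorb} then gives $S\preccurlyeq T$.

Assume $d>0$. By Lemma~\ref{lem:tail}, $\Lambda_{V\boxtimes M}(s)>2\kappa$ for both choices of $V$. Since $Y\preccurlyeq\mathrm E((2p)^5)$, we have $\Lambda_{L\boxtimes M}(s)\le(1-(2p)^5)^{N_2}$. So $p\le p_0$, and Lemma~\ref{lem:gain} applies. Put $h=c\,\Phi_{M_1}(s)/s$. By (\ref{loss}),
\[
d\le1-\Lambda_{R\boxtimes M}(s)=O(h).
\]

Suppose that (A) holds. Since $\Phi_{M_1}(u)/u$ is nonincreasing, we have
\[
\Lambda_{M_1'}(u)-\Lambda_{M_1}(u)\ge h\big(\Lambda_{M_1}(u)-\kappa\big),\qquad0<u\le s .
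\]
Insert this in (\ref{chk}) with first channel $V\boxtimes M_2$, and use $M_2\preccurlyeq M_2'$. We obtain $g\ge h(\Lambda_{V\boxtimes M}(s)-\kappa)\ge h\kappa$, so $d=O(g)$. If (B) holds and $s\le s_0$, the same argument applies to the pair $M,M'$ with first channel $V$.

It remains to treat (B) with $s\ge s_0$. By (\ref{sub}), $-s\ln\Lambda_{L\boxtimes M}(s)$ is at least the sum of $\Phi(s)$ over the factors of $L\boxtimes M$. Likewise, $-s\ln\Lambda_{R\boxtimes M}(s)$ is at most the sum of $\Phi(s)$ over the factors of $R\boxtimes M$, plus $O(p^4)$. Use $\Phi_{M_1}\ge\Phi_{U_1}$, Lemma~\ref{lem:four}, (\ref{near}), (\ref{real1}), (\ref{real2}) and $\E K_\rho(X,X')\ge0$. This gives
\begin{align}
s\ln\frac{\Lambda_{R\boxtimes M}(s)}{\Lambda_{L\boxtimes M}(s)}
&\ge\sum_jb_j\Phi_{F_j}(s)+n^2\Phi_{U_1}(s)-\Phi_{U_n}(s)+N_2\Phi_Y(s)-O(p^4)\nonumber\\
&\ge-O(p^2\theta)-O(p^3)+cN_2p^3 .\label{log}
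\end{align}
The implied constants do not depend on $N_2$, and we require $cN_2$ to exceed the one in $O(p^3)$. Since $d\le\ln(\Lambda_{L\boxtimes M}(s)/\Lambda_{R\boxtimes M}(s))$, we get $d=O(p^2\theta)$.

On the other hand, $V'=V\boxtimes M_2$ satisfies $\Lambda_{V'}(s)\ge\Lambda_{R\boxtimes M}(s)\ge7/8$. Hence $\varepsilon_{V'}\le1/8$ with probability at least $1/2$. On this event $s_{V'}\ge1/4$ and $1-\varepsilon_{V'}/s\ge1/2$. From (\ref{chk}) and (\ref{near}) we get $g\ge cp^2\theta/2$. So $d=O(g)$ in all cases, and we let $N_3$ be an integer above the implied constants. These constants are computed from $a$ without knowing whether it is copositive.

\emph{Part 2.} Suppose that $a$ is not copositive. Take $X$ from part 2 of Lemma~\ref{lem:kernel}, and let $\varepsilon_W=pX$ for a small $p>0$.

Consider $M_j'=F(jm,jm,jm,jm+3j)$. We have $(jm)^2\le(jm-2)(jm+3j)$. So, if at most two leaves are rare, the smaller product in each term of (\ref{Theta}) is the one that omits $\Sigma_4$. Hence $\Theta_{M_j'}(1/2)=3j^2m^2-O(\delta^3)$.

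The error probability of $S$, and that of $T$, is the sum of the error probabilities of its factors up to $O(p^4)$. By (\ref{maj}), Lemma~\ref{lem:four}, (\ref{real2}) and (\ref{real3}),
\[
\Pe(S)-\Pe(T)\le p^2\big(-D\gamma\delta^2+O(\delta^3)\big)+O(p^3).
\]
This is negative if we take first $\delta$ and then $p$ small enough.
\end{proof}

\section{Synthetic Channels in Polar Codes}\label{sec5}

Consider the polar code of order $k$ over $2^k$ independent underlying channels that need not be equal. Its synthetic channel $W^{(k)}_\alpha$, for $\alpha=\alpha_1\cdots\alpha_k\in\{0,1\}^k$, is given by the complete binary tree that has the operation $A_{\alpha_i}$ at height $i$. The leaves are the underlying channels, in an order that does not depend on $\alpha$.

A \emph{pattern} assigns to each position one of $W$, $\B(0)$ and $\B(1/2)$. The last two are the usual models of a shortened and a punctured position (cf.\ \cite{ST24}). We put no restriction on where they occur.

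\begin{theorem}\label{th:polar}
From a two-counter machine one can compute $k$, a pattern and $\alpha,\beta\in\{0,1\}^k$ such that $W^{(k)}_\alpha\cong S(W)$ and $W^{(k)}_\beta\cong T(W)$ for every symmetric $W$, where $S$ and $T$ are as in Theorem~\ref{th:main}.
\end{theorem}
\begin{proof}
The channel $\B(0)$ is neutral for $\boxtimes$ and absorbing for $\circledast$, and the reverse holds for $\B(1/2)$. Let $\nu=0^i1^30^j$ with $i,j$ large. Pad each block of $S$ with copies of $\B(0)$, fill the missing blocks of each factor with $\B(1/2)$, and fill the missing factors with $\B(0)$. This gives a pattern whose synthetic channel with index $\nu$ is $S$. Do the same for $T$.

Replace each entry $V$ of the first pattern by the pair $(V,\B(1/2))$, and each entry $V$ of the second by $(V,\B(0))$. Concatenate the results, and take $\alpha=1\nu0$ and $\beta=0\nu1$. Then $W^{(k)}_\alpha\cong S\boxtimes\B(0)\cong S$ and $W^{(k)}_\beta\cong\B(1/2)\circledast T\cong T$.
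\end{proof}

As in \cite{JCTX25}, let $\phi(W)$ be the least number of BSCs in an RSC equivalent to $W$.

\begin{corollary}
Let an instance be a pair $S,T$ of Arikan transformations of one channel, or a pair $S,T$ of synthetic channels of one polar code with a given pattern. Consider either of the assertions
\[
S(W)\preccurlyeq T(W)\ \text{ for all symmetric }W,\qquad
\Pe(S(W))\ge\Pe(T(W))\ \text{ for all symmetric }W.
\]
1. It is undecidable whether an instance satisfies the assertion.

\noindent 2. The instances that satisfy it are not recursively enumerable. In particular, no sound and recursively enumerable system of rules derives all of them.

\noindent 3. For the instances that violate it, the least $\phi(W)$ of a counterexample $W$ is not bounded by any computable function of the instance.
\end{corollary}
\begin{proof}
By Theorems~\ref{th:main} and~\ref{th:polar}, both assertions hold for the computed instance exactly when the machine does not halt. The machines that do not halt are not recursively enumerable, which gives parts 1 and 2.

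For fixed $t$ and $W\cong\sum_{i=1}^tq_i\B(\varepsilon_i)$, the quantities $\Phi_S(s)$ and $\Phi_T(s)$ are finite sums of minima of polynomials in $s$, the $q_i$ and the $\varepsilon_i$, with rational coefficients. The first-order theory of the reals is decidable \cite{Tarski51}, so each assertion is decidable when restricted to $\phi(W)\le t$. A computable bound on $\phi(W)$ would thus contradict part 1.
\end{proof}

\section{Conclusions}\label{sec6}

We have shown that no algorithm decides whether one Arikan transformation of a symmetric BIDMC is always a degradation of another, and that the same holds for comparison by error probability. One unknown channel and three layers of the $2\times2$ kernel already suffice. Consequently, any effective list of channel-independent rules for polar codes with arbitrary patterns of noiseless and useless positions is incomplete, and testing RSCs of computably many BSCs cannot replace such a list.

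Our construction uses blocks of unequal sizes. It therefore does not settle the problem for the synthetic channels $A_\alpha(W)$ of a polar code without such positions, or for the particular patterns used in practice. It also does not address the orders defined by capacity or by the Bhattacharyya parameter.

\end{document}
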